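# Residual correlation and bandwidth selection: how many lags make the Box–Pierce rule optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bandwidth minimizing a Box–Pierce sum of $L$ squared residual autocovariances in equispaced kernel regression. The errors are i.i.d. with all moments, and the kernel is a symmetric, compactly supported Lipschitz density. The optimality theorem stated for $L=1$ by Brunel-Piccinini and Larramendy-Valverde (2004) is shown to be false. Optimality is recovered by using enough lags and by deleting, in each product of two residuals, each observation from the fit at the other point.

Let $R^*$ be the least risk over the full range of bandwidths, and let $LR^*\to0$. For a nonzero curve with bounded second derivative, the rule is asymptotically optimal in probability if and only if $nLR^{*2}\to\infty$, and we obtain its asymptotic loss in either case. With triangular lag weights and $L\to\infty$, the equivalence extends to bounded nondegenerate curves that are smooth only near the end points. For a nonzero $C^2$ curve vanishing with its derivative at the end points, and a unimodal kernel, optimality holds exactly when $n^{3/5}\ll L\ll n^{4/5}$. Finally, a data-driven $L$ gives an almost surely optimal rule for every nonzero curve with bounded second derivative.

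*AMS Subject Classifications:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Nonparametric regression, kernel estimates, residual autocovariances, Box–Pierce statistic, bandwidth selection.

## 1 Introduction

Consider the observations
$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
where the errors are i.i.d. and centered, with variance $\sigma^2$. The curve $m$ is estimated as in Priestley and Chao (1972), by
$$\hat m_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-x_i}{h}\Big)Y_i. \tag{1}$$
The loss is $d_A(h)=n^{-1}\sum_j(\hat m_h(x_j)-m(x_j))^2$. Following Shibata (1981), a rule $\hat h$ with values in a set $H_n$ is called asymptotically optimal, in probability or almost surely, if in that sense
$$d_A(\hat h)\Big/\inf_{h\in H_n}d_A(h)\longrightarrow1. \tag{2}$$

For cross-validation and penalized residual sums of squares, the theory is classical: see Rice (1984), Härdle and Marron (1985) and Li (1987). In density estimation, Stone (1984) showed that optimality needs no smoothness.

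A different principle is to choose $h$ so that the residuals look uncorrelated. Braun and Rousson (2000) proposed minimizing the statistic of Box and Pierce (1970), and supported this by simulations. Altman (1990) had studied the bias of residual autocovariances, and a similar whiteness principle is used in imaging (Pragliola et al., 2021). Brunel-Piccinini and Larramendy-Valverde (2004), hereafter BL, stated that minimizing the absolute lag-one autocovariance is almost surely optimal. They expected the same for the general Box–Pierce statistic.

Their proof subtracts $n^{-1}\sum_j\varepsilon_j\varepsilon_{j+1}$ inside an absolute value, which changes the minimizer. This term has order $n^{-1/2}$, whereas the loss to be minimized can have order $n^{-4/5}$. The gap cannot be filled: for one of their own test curves, their rule asymptotically selects each end of the grid with probability $1/2$.

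A comparable $n^{-1/2}$ barrier is known for the discrepancy principle (Blanchard, Hoffmann and Reiß, 2018). There it is lowered by smoothing the residuals (Stankewitz, 2020; Celisse and Wahl, 2021; Nguyen and Mücke, 2026). Those works concern rates and oracle inequalities. We know of no earlier valid proof of (2) for a Box–Pierce rule.

We settle the question raised by BL for their statistic, extended to $L$ lags. Averaging over lags lowers the barrier to $(nL)^{-1/2}$, and this determines how many lags are needed. Our results allow a continuum of bandwidths and include the boundary bias of (1). Section 2 defines the rule, and Section 3 contains the assumptions and the optimality results. Section 4 treats examples and the counterexample. Technical lemmas are proved in Appendix A.

## 2 The bandwidth selection rule

Let $\hat m_h^{\,i}$ be the estimate (1) with the $i$-th term removed. For $1\le k\le n/2$, define the *cross-deleted* autocovariance
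$$\hat\gamma_k(h)=\frac1n\sum_{j=1}^{n-k}\big[Y_j-\hat m_h^{\,j+k}(x_j)\big]\big[Y_{j+k}-\hat m_h^{\,j}(x_{j+k})\big]. \tag{3}$$
For $k=1$, this is the statistic that appears in the proofs of BL. The statistic in their definition uses the ordinary leave-one-out residuals $Y_j-\hat m_h^{\,j}(x_j)$ instead; we denote its lag-$k$ version by $\hat\gamma_k^\circ$. Like BL, we work with autocovariances rather than autocorrelations.

For $1\le L\le n/2$, we use either of the lag weights
$$W_k=\frac1L\quad\text{(flat)},\qquad W_k=\frac{2(L+1-k)}{L(L+1)}\quad\text{(triangular)},\qquad k=1,\dots,L.$$
Weighted portmanteau statistics come from time series testing (Hong, 1996; Fisher and Gallagher, 2012). The rule is
$$\hat h_L=\text{the smallest minimizer over }H_n\text{ of }\quad Q_L(h)=\sum_{k=1}^LW_k\,\hat\gamma_k(h)^2. \tag{4}$$

To choose $L$ from the data, put $\bar\gamma_L(h)=\sum_kW_k\hat\gamma_k(h)$, and let $\hat\sigma^2=(2n)^{-1}\sum_{i<n}(Y_{i+1}-Y_i)^2$ be the variance estimate of Rice (1984). Define
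$$\hat L=\min\Big\{L\le n/2:\ \bar\gamma_L(\hat h_L)\ge\frac{\hat\sigma^2\log n}{\sqrt{nL}}\Big\}, \tag{5}$$
with $\hat L=1$ if the set is empty. Thus lags are added until the average autocovariance at the selected bandwidth is significantly positive.

## 3 Asymptotic optimality of the Box–Pierce criterion

### 3.1 Notations and Assumptions

Write $N=nh$ and $w_l=N^{-1}K(l/N)$. Vectors indexed by $\{1,\dots,n\}$ are extended by zero to $\mathbb Z$. For sequences on $\mathbb Z$, put $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$, $\|u\|^2=\langle u,u\rangle$ and $(Tu)_j=u_{j+1}$. We also write $m$ for the vector $(m(x_j))$, and $b_h$ for the bias vector $(\mathbb E\hat m_h(x_j)-m(x_j))$.

The risk is $R(h)=\mathbb E\,d_A(h)$. Its minimum over $H_n$ is $R^*$, attained at a point $g$. The positive constants $c,C$ never depend on $n,h,k$ or $L$.

**(A1)** $H_n$ is a nonempty compact subset of $\overline H_n=[a_n/n,1]$, where $a_n\to\infty$ and $a_n=O(\log n)$.

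**(A2)** The errors are i.i.d. and centered, with $\sigma^2>0$ and finite moments of all orders.

**(A3)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1/2,1/2]$.

**(A4)** $m$ is bounded, $\liminf_n\|m\|>0$, and $m$ has a bounded second derivative near $0$ and near $1$.

Nothing more is assumed about $m$ inside the interval. Some statements also use the following condition.

**(A5)** For some $p>0$ and $N_0$, we have $R(h)\ge ch^p$ and $\|b_h\|^2\le C(h^p+N^{-2})$ whenever $N_0\le N\le n$.

Every nonzero curve with a bounded second derivative on $[0,1]$, which is the class considered by BL, satisfies (A4) and (A5); see Lemma 3(v).

For vectors indexed by lags, put $\langle u,v\rangle_W=\sum_{k\le L}W_ku_kv_k$, $|u|_W^2=\langle u,u\rangle_W$ and $\bar u_L=\sum_{k\le L}W_ku_k$. We decompose
$$\hat\gamma_k(h)=\xi_k+D_k(h)+Z_k(h),\qquad \xi_k=\frac1n\sum_{j=1}^{n-k}\varepsilon_j\varepsilon_{j+k},\qquad D_k(h)=\mathbb E\hat\gamma_k(h).$$
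Finally, $s_L^2=\sigma^4n^{-1}\sum_kW_k^2$. Both systems of weights satisfy $W_k\le2/L$, and $W_k\ge1/L$ for $k\le(L+1)/2$. In particular $s_L\asymp(nL)^{-1/2}$.

### 3.2 Optimality results

**Theorem 1.** *Assume (A1)–(A4), and let $L=L_n$ satisfy $LR^*\to0$. Suppose that either (a) assumption (A5) holds, or (b) the weights are triangular and $L\to\infty$.*

*(i) If $nLR^{*2}\to\infty$, then $\hat h_L$ is asymptotically optimal in probability. If $nLR^{*2}/\log n\to\infty$, it is so almost surely.*

*(ii) If $H_n=\overline H_n$, the condition $nLR^{*2}\to\infty$ is also necessary for optimality in probability.*

*(iii) If $H_n=\overline H_n$ and (a) holds, then*
$$d_A(\hat h_L)=(1+o_P(1))\max\{R^*,-\bar\xi_L\},\qquad \bar\xi_L/s_L\xrightarrow{d}\mathcal N(0,1). \tag{6}$$

We shall see that $R^*\ge cn^{-4/5}$. Hence sequences $L$ satisfying (b) and (i) exist as soon as $R^*\to0$.

**Theorem 2.** *Assume (A1)–(A3), with $H_n=\overline H_n$ and $K$ nonincreasing on $[0,\infty)$. Let $m\in C^2[0,1]$ be nonzero, with $m=m'=0$ at $0$ and $1$. For either system of weights and any sequence $L=L_n\le n/2$, the rule $\hat h_L$ is asymptotically optimal in probability if and only if*
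$$L/n^{3/5}\to\infty\qquad\text{and}\qquad L/n^{4/5}\to0.$$

**Theorem 3.** *Assume (A1)–(A5) and $R^*\to0$. For either system of weights, the automatic rule $\hat h_{\hat L}$ is almost surely asymptotically optimal.*

Under (A5), $R^*\to0$ holds both on $\overline H_n$ and on the grids in $[\alpha n^{-1/5},\beta n^{-1/5}]$ used by BL. So Theorem 3 gives the conclusion they sought, for their nonzero curves, without knowledge of $p$ or of the order of the best bandwidth.

The proofs rest on two lemmas. Let $\kappa=\kappa_n\to0$ with $\kappa\ge1/\log n$, and call $L$ *admissible* if $LR^*\le\kappa^2$. Admissible values are $O(n^{4/5})$. Put
$$H_n^L=\{h\in H_n:\ nh\ge L/\kappa\},\qquad\delta(h)=R(h)-R^*,\qquad\tau_L=\bar\xi_L+\bar D_L(g).$$

**Lemma 1.** *Assume (A1)–(A4). Almost surely, for large $n$ and all admissible $L$, both $g$ and $\hat h_L$ belong to $H_n^L$. Moreover, uniformly over such $L$ and over $h\in H_n^L$,*
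$$Q_L(h)-Q_L(g)=\delta(h)^2+2\tau_L\delta(h)+O\big(\sqrt\kappa\,R(h)^2+n^{-1/20}s_LR(h)\big), \tag{7}$$
$$\bar\gamma_L(h)=\tau_L+\delta(h)+O\big(\sqrt\kappa\,R(h)\big). \tag{8}$$

**Lemma 2.** *Assume (A1)–(A4). Uniformly over admissible $L$, we have $\bar D_L(g)\le(1+o(1))R^*$. Under (A5), $\bar D_L(g)=(1+o(1))R^*$. For triangular weights, $\bar D_L(g)\ge-(L^{-1}+o(1))R^*$.*

**Proof of Theorem 1.** By Lemma 5(i), $d_A/R\to1$ almost surely, uniformly on $\overline H_n$. So it is enough to compare $\hat R=R(\hat h_L)$ with $R^*$.

Take $\kappa=\max\{(LR^*)^{1/2},1/\log n\}$ and put $\theta=1-R^*/\hat R\in[0,1)$. Since $Q_L(\hat h_L)\le Q_L(g)$, (7) gives
$$\theta^2+2\theta\,\tau_L/\hat R\le C\sqrt\kappa+Cn^{-1/20}s_L/\hat R. \tag{9}$$

*Part (i).* Here $s_L=o(R^*)$. By Lemma 6, $\bar\xi_L=o(R^*)$, in probability under the first condition and almost surely under the second. In both cases (a) and (b), Lemma 2 then gives $\tau_L\ge-o(R^*)$. Hence (9) implies $\theta\to0$.

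*Parts (ii) and (iii).* We first prove that
$$\hat R=(1+o_P(1))\,t,\qquad t=R^*+\max(-\tau_L,0). \tag{10}$$
Since $\bar D_L(g)$ is deterministic, the normal approximation in Lemma 6 shows that $|\tau_L|>n^{-1/40}s_L$ with probability tending to one. We work on this event.

If $\tau_L>0$, then (9) yields
$$\theta^2+\big(2\theta n^{-1/40}-Cn^{-1/20}\big)s_L/\hat R\le C\sqrt\kappa.$$
So either $\theta\le Cn^{-1/40}$ or $\theta^2\le C\sqrt\kappa$, and (10) follows.

Suppose now $\tau_L<0$. We have $t\to0$, while $R(1)\ge c$. By continuity, some $h_1\in[g,1]\subset H_n^L$ satisfies $R(h_1)=t$. The main term of (7) equals $(R(h)-t)^2-\tau_L^2$, and $n^{-1/20}s_L\le n^{-1/40}t$. Thus $Q_L(\hat h_L)\le Q_L(h_1)$ gives $(\hat R-t)^2\le o(1)(\hat R+t)^2$, which proves (10).

In case (a), Lemma 2 gives $t=\max\{R^*,-\bar\xi_L\}+o(R^*)$, and (iii) follows. For (ii), suppose that $nLR^{*2}$ is bounded along a subsequence. Along it, $\mathbb P(\bar\xi_L<-3R^*)$ stays away from zero. On this event Lemma 2 gives $t\ge2R^*$ for large $n$, so optimality fails. □

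**Proof of Theorem 2.** By Lemma 3(v), (A5) holds with $p=4$, so $R^*\asymp n^{-4/5}$. If $L/n^{4/5}\to0$, Theorem 1 gives the equivalence. It remains to show that optimality fails along any subsequence on which $L/n^{4/5}\to\lambda\in(0,\infty]$ and $L/n\to\ell\in[0,1/2]$.

Put $\mu_2=\int u^2K(u)\,du$, $G=K*K$ and
$$\Gamma(t)=\frac{\mu_2^2}4\int_0^{1-t}m''(x)m''(x+t)\,dx .$$
Note that $\Gamma(0)>0$. Let $h=zn^{-1/5}$, with $z$ in a compact subset of $(0,\infty)$.

Taylor's formula gives $\|b_h-\frac12\mu_2h^2m''\|=o(h^2)$. Indeed the discretization error is $O(1/N)=o(h^2)$, and each of the $O(N)$ boundary coordinates of $b_h$ is $O(h^2)$. The quantity $v_k$ of Lemma 3 satisfies $Nv_k=G(k/N)+o(1)$, uniformly in $k$. Hence, uniformly in $z$ and $k$,
$$n^{4/5}D_k(h)=z^4\Gamma(k/n)+\frac{\sigma^2}zG\Big(\frac{k}{zn^{4/5}}\Big)+o(1),\qquad n^{4/5}R(h)=\Gamma(0)z^4+\frac{\sigma^2G(0)}z+o(1). \tag{11}$$
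The limiting risk has a unique minimizer $z^*$, given by $4\Gamma(0)z^{*5}=\sigma^2G(0)$. Since $R(h)\ge c(h^4+1/N)$ throughout $\overline H_n$, optimality would force $n^{1/5}\hat h_L\to z^*$ in probability.

Along our subsequence $s_L=O(n^{-9/10})$. By (16) below and (11), $n^{8/5}(Q_L(h)-|\xi|_W^2)$ converges almost surely, locally uniformly in $z$, to
$$F(z)=\begin{cases}\displaystyle\int_0^1W(t)\Big[\Gamma(0)z^4+\frac{\sigma^2}zG(\lambda t/z)\Big]^2dt,&\lambda<\infty,\\[3mm] \displaystyle z^8\int_0^1W(t)\,\Gamma(\ell t)^2\,dt,&\lambda=\infty.\end{cases}$$
Here $W(t)=1$ for flat weights and $W(t)=2(1-t)$ for triangular weights.

We claim that $F'(z^*)>0$. This is clear if $\lambda=\infty$. If $\lambda<\infty$, the bracket is positive, and its derivative at $z^*$ is
$$\frac{\sigma^2}{z^{*2}}\big[G(0)-G(u)-uG'(u)\big],\qquad u=\lambda t/z^*.$$
The function $G$ is $C^1$. It is nonincreasing on $[0,\infty)$, because $K$ is a mixture of indicators of symmetric intervals. Also $G(u)<G(0)$ for $u>0$, by the Cauchy–Schwarz inequality. This proves the claim.

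Consequently some $z_1<z^*$ has $F(z_1)$ smaller than the infimum of $F$ on a neighbourhood of $z^*$. Almost surely, $n^{1/5}\hat h_L$ eventually avoids that neighbourhood along the subsequence. □

**Proof of Theorem 3.** Put $L_0=\lceil(\log n)^3/(nR^{*2})\rceil$. Then $L_0R^*\le R^*+Cn^{-1/5}(\log n)^3\to0$. With $\kappa=\max\{(L_0R^*)^{1/2},1/\log n\}$, every $L\le L_0$ is admissible. By (8) and Lemma 2, almost surely and uniformly in $L\le L_0$,
$$\bar\gamma_L(\hat h_L)=\bar\xi_L+(1+o(1))R(\hat h_L).$$
Lemma 6 gives $|\bar\xi_L|\le Cs_L\sqrt{\log n}$ for all these $L$.

The mean of $\hat\sigma^2$ lies in $[\sigma^2/2,C]$, and by Lemma 4 its centered part has $L^q$ norm $O(n^{-1/2})$ for every $q$. So almost surely the threshold in (5) is of exact order $s_L\log n$.

Since $s_{L_0}\log n=o(R^*)$, the inequality in (5) holds at $L_0$ for large $n$. Thus $\hat L\le L_0$.

Inequality (9) holds simultaneously for all $L\le L_0$. Separating the cases $\theta\le1/2$ and $\theta>1/2$, it gives
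$$R(\hat h_L)\le C(R^*+|\tau_L|+s_L)\le C\big(R^*+s_L\sqrt{\log n}\big).$$
At $L=\hat L$, the inequality in (5) therefore implies $s_{\hat L}\log n\le C(R^*+s_{\hat L}\sqrt{\log n})$. Hence $s_{\hat L}\le CR^*/\log n$ and $\bar\xi_{\hat L}=o(R^*)$. It follows that $\tau_{\hat L}>0$ eventually, and (9) gives $\theta\to0$. □

**Proof of Lemma 1.** We use $\nu=n^{1/50}$ and $\rho=\sqrt{R(h)/n}$ from Lemma 5. Note that $\rho\le Cn^{-1/10}R(h)$. Since $ng\ge c/R^*\ge cL/\kappa^2$, the point $g$ lies in $H_n^L$.

*i — The expansions.* Let $h\in H_n^L$ and $M=n\min(h,g)\ge L/\kappa$. By (14),
$$D_k(h)=D_k(g)+\delta(h)+e_k(h),\qquad\max_{k\le L}|e_k(h)|\le CR(h)\sqrt{L/M}\le C\sqrt\kappa\,R(h).$$
Together with Lemma 5(i), this gives (8). It also gives
$$|D(h)|_W^2-|D(g)|_W^2=\delta(h)^2+2\delta(h)\bar D_L(g)+O\big(\sqrt\kappa\,R(h)^2\big).$$
Next, $\langle\xi,D(h)-D(g)\rangle_W=\delta(h)\bar\xi_L+\langle\xi,e(h)\rangle_W$. Since $1/M\le CR(h)$, we have $s_L\sqrt{L/M}\le C(nM)^{-1/2}\le C\rho$. Lemma 5(iii) then yields
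$$|\langle\xi,e(h)\rangle_W|\le C\nu\rho R(h)=O\big(n^{-1/20}R(h)^2\big).$$
The remainders in (15), at $h$ and at $g$, are $O\big(n^{-1/20}R(h)(R(h)+s_L)\big)$. Subtracting the two instances of (15) proves (7).

*ii — Small bandwidths are not selected.* Let $h\in H_n$ with $N<L/\kappa$. Then $h<g$ and $NR^*<\kappa$. Lemma 3(ii) gives $\|b_h\|^2\le C(R^*+N^{-2})=o(1/N)$. Hence $R(h)\le C/N$, and $D_k(h)=\sigma^2v_k+o(1/N)$ uniformly in $k$.

By Lemma 3(iv), there is $c_1>0$ such that $D_k(h)\ge c/N$ for $k\le c_1N$. So $\Delta=|D(h)|_W$ satisfies
$$\Delta^2\ge c\,\frac{\min(N,L)}{LN^2}\ge\frac{c\kappa}{LN}\ge\frac{c\kappa^2}{L^2}.$$
It follows that
$$\frac{R^*}\Delta\le C\kappa,\qquad\frac{\rho+s_L}\Delta\le\frac C\kappa\sqrt{\frac Ln}=O(n^{-1/10}\log n).$$
Now (16) gives $Q_L(h)-|\xi|_W^2=(1+o(1))\Delta^2$ and $Q_L(g)-|\xi|_W^2=o(\Delta^2)$, uniformly in $h$ and $L$. Therefore $Q_L(h)>Q_L(g)$. □

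**Proof of Lemma 2.** Since $L/(ng)\le C\kappa^2$, (13) gives, uniformly in $k\le L$,
$$D_k(g)=R^*-\tfrac12\|(I-T^k)b_g\|^2+o(R^*).$$
This proves the upper bound.

Under (A5), take $h'=\sqrt\kappa\,g$, so that $nh'\ge c\sqrt\kappa/R^*\ge cL\kappa^{-3/2}$. Since $g^p\le CR^*$ and $R^*\le\kappa^2$,
$$\|b_{h'}\|^2\le C(\kappa^{p/2}+\kappa)R^*,\qquad R(h')\le CR^*/\sqrt\kappa.$$
Lemma 3(iii) gives $\|(I-T^k)(b_g-b_{h'})\|^2\le C\kappa R^*$ for $k\le L$. Hence $\|(I-T^k)b_g\|^2=o(R^*)$, which proves the second claim.

For triangular weights, Fejér's identity reads
$$0\le\Big\|\sum_{i=0}^LT^ib_g\Big\|^2=(L+1)\Big(\|b_g\|^2+L\sum_{k=1}^LW_k\langle b_g,T^kb_g\rangle\Big).$$
The last claim follows from Lemma 3(iv), because $v_k\ge0$. □

## 4 Examples and the one-lag rule

The three curves simulated by BL have three different exponents in (A5). With $H_n=\overline H_n$, Theorem 1 gives the following ranges.

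| Curve | $p$ | Order of $R^*$ | Optimal in probability when |
|---|---|---|---|
| A: $16x^2(1-x)^2$ | 4 | $n^{-4/5}$ | $n^{3/5}\ll L\ll n^{4/5}$ |
| B: $0.4\cos(5\pi x)$ | 1 | $n^{-1/2}$ | $1\ll L\ll n^{1/2}$ |
| C: $0.4\sin(8\pi x)$ | 3 | $n^{-3/4}$ | $n^{1/2}\ll L\ll n^{3/4}$ |

All three lower limits are sharp. Necessity of the upper limit is proved only for curve A, with a unimodal kernel. The automatic rule (5) is optimal for all three curves.

For curve A with flat weights and $L=o(n^{3/5})$, (6) shows that $\sqrt{nL}\,d_A(\hat h_L)$ converges in law to $\sigma^2\max\{0,\mathcal N(0,1)\}$. In particular, every fixed number of lags fails.

We now turn to the grids used by BL.

**Proposition 1.** *Let the errors, $K$ and $m$ be as in Theorem 2, and let $0<\alpha<z^*<\beta$. Let $H_n$ be a finite grid in $[\alpha n^{-1/5},\beta n^{-1/5}]$ that contains both ends and has mesh $o(n^{-1/5})$.*

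*(i) If $\hat h$ minimizes $|\hat\gamma_1^\circ|$, then $n^{1/5}\hat h$ converges in law to the uniform distribution on $\{\alpha,\beta\}$.*

*(ii) If $\hat h$ minimizes $|\hat\gamma_1|$, then $d_A(\hat h)\sim\max_{H_n}d_A$ on events whose probability tends to $1/2$.*

*(iii) Let $L=\lfloor n^a\rfloor$ with $3/5<a<4/5$, and let $\hat h$ minimize $|\hat\gamma^\circ|_W^2$. Then $n^{1/5}\hat h\to z^*(8K(0)/G(0)-4)^{1/5}$ almost surely, provided this point lies in $(\alpha,\beta)$.*

**Proof.** The proof of Lemma 5 uses only the sizes of the coefficient arrays. So its bounds on $Z_k$, and (16), also hold for $\hat\gamma^\circ$, with $D_k^\circ=\mathbb E\hat\gamma_k^\circ$ in place of $D_k$. The calculation in Lemma 3(iv) now has two additional nonzero cross terms:
$$D_k^\circ=D_k-2\sigma^2(1-k/n)w_k+O\big(R(h)N^{-1/2}\big).$$
By (11), uniformly for $k=o(n^{4/5})$,
$$n^{4/5}D_k^\circ(zn^{-1/5})\to f(z)=\Gamma(0)z^4-\sigma^2\big(2K(0)-G(0)\big)/z .$$
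Since $G(0)\le K(0)$, the function $f$ is strictly increasing.

Thus, uniformly on the grid, $\hat\gamma_1^\circ=\xi_1+n^{-4/5}(f(z)+o(1))$ and $\hat\gamma_1=\xi_1+(1+o(1))R(h)$. The variable $\sqrt n\,\xi_1$ is asymptotically centered normal. So, with probability tending to one, both statistics have the sign of $\xi_1$ on the whole grid. Minimizing their absolute value minimizes them if $\xi_1>0$, and maximizes them if $\xi_1<0$. This gives (i) and (ii).

In (iii), apply (16) with $\epsilon$ small enough. It gives $n^{8/5}(|\hat\gamma^\circ|_W^2-|\xi|_W^2)\to f^2$ uniformly, and the stated point is the zero of $f$. □

Curve A with Gaussian errors and the biweight kernel satisfies all the assumptions of BL. Parts (i) and (ii) therefore refute their Theorem 1, for both versions of their statistic. Their additional observation $Y_{n+1}$ changes the statistics by $O_P(1/n)$ uniformly on the grid, and so has no effect here.

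Part (iii) shows that cross-deletion matters. Without it, and with the Epanechnikov kernel, the bandwidth is too large by the factor $6^{1/5}$. The ratio (2) then tends to $2\cdot6^{-1/5}\approx1.40$.

**Remark.** If one gives up the whiteness interpretation and minimizes the *signed* statistic $\hat\gamma_1$, almost sure optimality holds under (A1)–(A4). Indeed, (14) and Lemma 5(i) give $\hat\gamma_1(h)-\hat\gamma_1(g)=\delta(h)+o(R(h))$ uniformly on $H_n$. This variant of cross-validation is the rule to which the decomposition of BL naturally applies.

## 5 Appendix A: Technical Lemmas

For $1\le j\le n-k$, the two residuals in (3) are
$$\varepsilon_j-\beta_j-(A\varepsilon)_j\qquad\text{and}\qquad\varepsilon_{j+k}-\beta_j'-(A'\varepsilon)_j, \tag{12}$$
where, writing $b=b_h$,
$$\beta_j=b_j-w_km_{j+k},\quad\beta_j'=b_{j+k}-w_km_j,\quad A_{ji}=w_{j-i}1_{i\ne j+k},\quad A'_{ji}=w_{j+k-i}1_{i\ne j}.$$
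For $k\ge0$, put $v_k=n^{-1}\sum_{j=1}^{n-k}\sum_{i=1}^nw_{j-i}w_{j+k-i}$. Then $R(h)=\|b_h\|^2+\sigma^2v_0$.

**Lemma 3.** *Assume (A2)–(A4). There is $N_0$ such that the following hold for large $n$, for $N=nh$ and $N'=nh'$ in $[N_0,n]$, and for $1\le k\le n/2$.*

*(i) $v_0\asymp1/N$ and $R(h)\ge c(h^4+1/N)\ge cn^{-4/5}$.*

*(ii) If $h\le h'$, then $\|b_h\|^2\le C(R(h')+N^{-2})$.*

*(iii) With $M=\min(N,N')$, $\ \|(I-T^k)(b_h-b_{h'})\|^2\le C(R(h)+R(h'))\,k/M$.*

*(iv) $0\le v_k\le C/N$, $|v_k-v_0|\le Ck/N^2$, and $D_k(h)=\langle b_h,T^kb_h\rangle+\sigma^2v_k+O(R(h)N^{-1/2})$.*

*(v) Let $m\not\equiv0$ have a bounded second derivative on $[0,1]$. Then (A5) holds, with $p=1$ if $m$ is nonzero at an end point, $p=4$ if $m$ and $m'$ vanish at both end points, and $p=3$ otherwise.*

**Proof.** Let $\hat K(t)=\int K(u)e^{itu}du$ and $\psi(t)=\min(1,t^2)$. By (A3), $1-\hat K\asymp\psi$ and $|\hat K(t)|\le C/|t|$.

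Let $\hat w(\omega)=\sum_lw_le^{il\omega}$. The step function equal to $K(l/N)$ on $|u-l/N|<1/(2N)$ is within $C/N$ of $K$ in $L^1$. Its Fourier transform at $N\omega$ is $\hat w(\omega)\sin(\omega/2)/(\omega/2)$. Since $|\omega\hat K(N\omega)|\le C/N$, we get
$$\hat w(\omega)=\hat K(N\omega)+O(1/N),\qquad|\omega|\le\pi.$$

Let $\Lambda$ be the measure on $[-\pi,\pi]$ with density $(2\pi n)^{-1}|\sum_jm_je^{ij\omega}|^2$. Its total mass is $\|m\|^2$. Let $u_h$ be the sequence obtained from $m$ by the Fourier multiplier $\hat K(N\omega)-1$, and let $\tilde b_h=w*m-m$ on $\mathbb Z$. Then $b_h=\Pi\tilde b_h$, where $\Pi$ is restriction to $\{1,\dots,n\}$, and
$$\|\tilde b_h-u_h\|\le C/N,\qquad\|u_h\|^2\asymp\phi(h):=\int\psi(N\omega)^2\,d\Lambda(\omega).$$

*Proof of (i).* We have $v_0=\sum_l(1-|l|/n)w_l^2\asymp1/N$. The density of $\Lambda$ is at most $n\|m\|^2/(2\pi)$, so at least half its mass lies in $|\omega|>1/n$. There $\psi(N\omega)\ge h^2$. Hence
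$$\|m\|\,\|b_h\|\ge-\langle m,\tilde b_h\rangle=\int(1-\hat w)\,d\Lambda\ge ch^2-C/N,$$
and (i) follows.

*Proof of (ii).* As $\phi$ is nondecreasing, it suffices to prove $\phi(h)\le CR(h)$. For this it is enough to show that the part of $\tilde b_h$ outside $\{1,\dots,n\}$ has squared norm $O(R(h))$. By (i) we may assume $h\le h_0$, with $h_0$ a small constant.

Consider the end point $0$; the other one is treated in the same way. Put $r=0$ if $m(0)\ne0$, $r=1$ if $m(0)=0\ne m'(0)$, and $r=2$ otherwise. The indices $j\le0$ contribute at most $Ch^{2r+1}$. For $r=2$, this is $O(R(h))$ by (i).

For $r\le1$, write $m(x)=\vartheta x^r+O(x^{r+1})$ with $\vartheta\ne0$. For $1\le j\le N$ and $t=j/N$,
$$b_j=\vartheta h^r\Big[\int_0^\infty K(t-u)u^r\,du-t^r+O(h+1/N)\Big].$$
As $t\downarrow0$, the main term in brackets tends to $-1/2$ if $r=0$, and to $\int_0^\infty uK(u)\,du>0$ if $r=1$. So $|b_j|\ge ch^r$ for $j\le cN$, provided $h_0$ is small and $N_0$ is large. Therefore $R(h)\ge ch^{2r+1}$, as required.

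*Proof of (iii).* Put $u=u_h-u_{h'}$ and $R_+=R(h)+R(h')$. The bound on $\phi$ gives $\|u\|^2\le CR_+$. Treating $|\omega|\le1/M$ and $|\omega|>1/M$ separately, we find
$$|\omega|\,|\hat K(N\omega)-\hat K(N'\omega)|\le CM^{-1}\big(\psi(N\omega)+\psi(N'\omega)\big).$$
Thus $\|(I-T)u\|^2\le CR_+/M^2$, and
$$\sup_ju_j^2\le\sum_i|u_{i+1}^2-u_i^2|\le2n\|u\|\,\|(I-T)u\|\le CnR_+/M.$$
At most $2k$ pairs $(j,j+k)$ have exactly one member in $\{1,\dots,n\}$. So, for $k\le M$,
$$\|(I-T^k)\Pi u\|^2\le k^2\|(I-T)u\|^2+\frac{2k}n\sup_ju_j^2\le CR_+\frac kM .$$
For $k>M$ the same bound follows from $\|u\|^2\le CR_+$. Finally, $\|b_h-b_{h'}-\Pi u\|^2\le C/M^2\le CR_+/M$.

*Proof of (iv).* The bounds on $v_k$ follow from $0\le w_l\le C/N$, $\sum_lw_l\le C$ and $|w_{l+k}-w_l|\le Ck/N^2$. In (12), $(A'\varepsilon)_j$ does not involve $\varepsilon_j$, and $(A\varepsilon)_j$ does not involve $\varepsilon_{j+k}$. Hence
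$$D_k=\frac1n\sum_j\beta_j\beta_j'+\frac{\sigma^2}n\sum_{j,i}A_{ji}A'_{ji}=\langle b,T^kb\rangle+\sigma^2v_k+O\big(\|b\|/N+N^{-2}\big).$$
The remainder is $O(R(h)N^{-1/2})$ by (i).

*Proof of (v).* Let $r$ be the smaller of the two end point orders defined in the proof of (ii), so that $p=\min(2r+1,4)$. Taylor's formula gives $|b_j|\le C(h^2+1/N)$, except at $O(N)$ boundary indices, where $|b_j|\le Ch^r$. This is the upper bound in (A5). The lower bound was obtained in the proofs of (i) and (ii). □

Part (iv) implies $|D_k(h)|\le CR(h)$ and
$$D_k(h)=R(h)-\tfrac12\|(I-T^k)b_h\|^2+O\big(R(h)\sqrt{k/N}\big). \tag{13}$$
Define $e_k(h)=D_k(h)-D_k(g)-\delta(h)$. Apply (13) at $h$ and at $g$, and bound the difference of the squared norms by part (iii). This gives
$$|e_k(h)|\le CR(h)\sqrt{\frac k{n\min(h,g)}},\qquad h\in H_n. \tag{14}$$

The next lemma is a standard multilinear version of the inequalities of Whittle (1960). We write $\|\cdot\|_q$ for the $L^q$ norm, and $|\cdot|_2$ for the Euclidean norm of an array.

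**Lemma 4.** *Assume (A2). Let $q\ge2$, and let $f_1,\dots,f_d$ be polynomials with $\mathbb Ef_r(\varepsilon_1)=0$. There is $C$ such that, for every finite real array $a$,*
$$\Big\|\sum_{i_1,\dots,i_d\ \mathrm{distinct}}a_{i_1\dots i_d}\,f_1(\varepsilon_{i_1})\cdots f_d(\varepsilon_{i_d})\Big\|_q\le C|a|_2 .$$

**Proof.** Split the sum according to the ordering of the indices. Each part is a martingale in its largest index. For martingale differences, the inequalities of Burkholder (1973) and Minkowski give $\|\sum X_i\|_q^2\le C_q\sum\|X_i\|_q^2$. Conclude by induction on $d$. □

**Lemma 5.** *Assume (A1)–(A4). Let $\nu=n^\epsilon$ with $\epsilon>0$, and $\rho=\sqrt{R(h)/n}$. Almost surely, for large $n$, all $h\in\overline H_n$ and all $k,L\le n/2$:*

*(i) $|d_A(h)-R(h)|+|Z_k(h)|\le\nu\rho$;*

*(ii) $|\langle\xi,Z(h)\rangle_W|\le\nu(s_L\rho+\rho^2)$;*

*(iii) $|\langle\xi,u\rangle_W|\le\nu(s_L|u|_W+\rho^2)$, for $u=D(h)$ and for $u=e(h)$.*

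**Proof.** We combine moment bounds with a union bound, as in Härdle and Marron (1985) and BL. First we show that, for every $q$, each left side has $L^q$ norm at most $C_q\nu^{-1}$ times its right side.

The matrices $A,A'$ in (12) have entries $O(1/N)$, with $O(N)$ nonzero entries in each row and column. So their operator norms are $O(1)$, and $|A|_2+|A'|_2\le C\sqrt{n/N}$. Also $|\beta|_2^2+|\beta'|_2^2\le CnR(h)$. Multiplying out (12), we obtain
$$Z_k=\sum_ia_i\varepsilon_i+\sum_{i,i'}B_{ii'}\big(\varepsilon_i\varepsilon_{i'}-\sigma^21_{i=i'}\big).$$
Here $a$ and the symmetric matrix $B$ depend on $k$ and $h$, and satisfy
$$|a|_2+|B|_2\le C\rho,\qquad\max_{i,i'}|B_{ii'}|\le C/(nN)\le C\rho^2 .$$
The difference $d_A-R$ has the same form. Lemma 4 now gives the moment bound for (i). It also gives the bound for (iii), since $n^{-1}\sum_kW_k^2u_k^2\le Cs_L^2|u|_W^2$.

For (ii), expand $n^{-1}\sum_kW_k\sum_j\varepsilon_j\varepsilon_{j+k}Z_k$. Consider first the terms of $Z_k$ that involve neither $j$ nor $j+k$. They produce three sums of the type in Lemma 4. Since the pair $(j,j+k)$ determines $k$, the squared coefficients add up to at most $Cn^{-1}\sum_kW_k^2\rho^2$. This part therefore has norm at most $Cs_L\rho$.

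For fixed $k$, the remaining terms are, up to a factor $2$ and up to exchanging $j$ and $j+k$,
$$\sum_ja_j\varepsilon_j^2\varepsilon_{j+k},\qquad\sum_jB_{jj}(\varepsilon_j^3-\sigma^2\varepsilon_j)\varepsilon_{j+k},\qquad\sum_j\sum_{i\ne j,j+k}B_{ji}\varepsilon_j^2\varepsilon_{j+k}\varepsilon_i,\qquad\sum_jB_{j,j+k}\varepsilon_j^2\varepsilon_{j+k}^2 .$$
In the first three sums, write the function of $\varepsilon_j$ as its mean plus a centered polynomial. In each resulting sum the indices of the random factors determine the coefficient, so Lemma 4 gives norm at most $C\rho$. The last sum has norm at most $Cn\rho^2$, by the triangle inequality. Dividing by $n$ and averaging over $k$ gives $C(\rho/n+\rho^2)\le C(s_L\rho+\rho^2)$.

Markov's inequality with $q$ large, and the Borel–Cantelli lemma, now prove (i)–(iii) with $\nu/2$ in place of $\nu$, on any deterministic grid of bandwidths of polynomial size.

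To pass to all $h$, note that each $w_l$ is $Cn$-Lipschitz in $h$, and that $\max_{i\le n}|\varepsilon_i|\le n$ eventually. Hence, if the mesh is a sufficiently small power of $n$, both sides of each inequality vary by at most $n^{-3}$ between neighbouring grid points. All the right sides exceed $cn^{-2}$, so the inequalities extend to $\overline H_n$. □

Expand $Q_L=|\xi+D+Z|_W^2$ and apply Lemma 5. Almost surely, uniformly in $h\in\overline H_n$ and $L\le n/2$,
$$Q_L(h)-|\xi|_W^2=|D(h)|_W^2+2\langle\xi,D(h)\rangle_W+O\big(\nu^2\rho\,(|D(h)|_W+s_L+\rho)\big), \tag{15}$$
$$Q_L(h)-|\xi|_W^2=|D(h)|_W^2+O\big(\nu^2(\rho+s_L)(|D(h)|_W+\rho)\big). \tag{16}$$

**Lemma 6.** *Assume (A2). If $L=L_n\le n^{9/10}$, then $\bar\xi_L/s_L\xrightarrow{d}\mathcal N(0,1)$. Moreover, almost surely for large $n$, $|\bar\xi_L|\le Cs_L\sqrt{\log n}$ for all $L\le n^{9/10}$.*

**Proof.** Write $n\bar\xi_L=\sum_i\varepsilon_i\sum_{k\le\min(L,i-1)}W_k\varepsilon_{i-k}$. Group the indices $i$ into $J=\lceil n/L\rceil$ consecutive blocks of length $L$, the last possibly shorter. The block sums $X_1,\dots,X_J$ are centered and 1-dependent. By Lemma 4, $\|X_t\|_q\le C_q$ for every $q$. Their sum has variance
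$$\sigma^4\sum_kW_k^2(n-k)\sim(ns_L)^2\asymp J.$$
For centered 1-dependent variables whose sum has variance $V$, the Kolmogorov distance between the standardized sum and $\mathcal N(0,1)$ is at most $CV^{-3/2}\sum_t\mathbb E|X_t|^3$ (Chen and Shao, 2004). Here this is $O(J^{-1/2})$, which proves the first claim.

For the second claim, treat even and odd blocks separately, so that the summands are independent. Truncate each $X_t$ at $n^{1/40}$. As all moments are bounded, the probability of any change and the shift in the mean are smaller than any power of $1/n$. Since $J\ge n^{1/10}$, Bernstein's inequality gives $\mathbb P(|\sum_tX_t|>C\sqrt{J\log n})\le n^{-3}$ for $C$ and $n$ large. Sum over $L$ and apply the Borel–Cantelli lemma. □
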